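# STABLE MULTIPLIERS FOR LIPSCHITZ MULTIOBJECTIVE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a convex-valued Lipschitz mapping between Banach spaces $X$ and $Y$, where $Y$ is ordered by a pointed closed convex cone with nonempty interior and $k=\min\{\dim Y,\dim X+1\}$ is finite. Suppose that a point is weak Pareto minimal on a ball of radius $r$ around it, and let $k\delta<\varepsilon r$. We find one normalized multiplier $y^*$ with the following property: every locally Lipschitz function which differs from the support function $C_F(y^*,\cdot)$ by an error of oscillation at most $\delta$ has a Clarke subgradient of norm less than $\varepsilon$ somewhere in the ball. The factor $k$ is optimal whenever $\dim Y\le\dim X$. If both spaces are infinite-dimensional, no finite factor works for all $F$. Under Gadhi's closedness assumption, his multiplier rule follows by a passage to the limit. Cone constraints are treated for compact values in finite-dimensional image spaces.

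**2020 Mathematics Subject Classification:** Primary 90C29; Secondary 49J52, 49K40.

**Key words and phrases:** Multiplier rule, set-valued optimization, support function, uniform perturbation, variational principle.

## 1. INTRODUCTION

A multiplier rule replaces a multiobjective problem by a family of scalar functions and asserts that one of them is stationary. These functions are often known only approximately, for instance after smoothing or interpolation, and an arbitrarily small uniform error can destroy a stationary point. It is therefore natural to ask whether optimality provides a multiplier which withstands such errors, and how large the errors may be.

We study this question for the problem
$$(P):\quad \min F(x)\quad\text{subject to}\quad G(x)\cap -Z^+\neq\emptyset$$
and, first of all, for its unconstrained version. Here $X,Y,Z$ are real Banach spaces, $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$ have convex values, and $Y^+\subset Y$, $Z^+\subset Z$ are closed convex cones, $Y^+$ being pointed with nonempty interior.

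Let $C_F(y^*,x)=\sup_{y\in F(x)}\langle y^*,y\rangle$. Gadhi [13, Theorem 1] proved that a weak local Pareto minimal point $(\bar x,\bar y)$ of a locally Lipschitz $F$ admits a nonzero $y^*$ in the negative polar cone $(Y^+)^\circ$ such that
$$0\in\partial C_F(y^*,\cdot)(\bar x),\qquad C_F(y^*,\bar x)=\langle y^*,\bar y\rangle. \tag{1}$$
He assumes that $\dim Y<\infty$, that the unit ball of $X^*$ is $w^*$-sequentially compact, and that $(y^*,x)\mapsto\partial C_F(y^*,\cdot)(x)$ has a sequentially closed graph. The last assumption is the Cl-property of Dien [8].

Rules in more general spaces are known in terms of coderivatives; see Zheng and Ng [20], Bao and Mordukhovich [3] and, for set relations, [4]. Approximate conditions, and conditions for approximate solutions, are given in [9, 16, 18]. Attouch and Riahi [1] study the stability of Ekeland points and cone extremal points, and Warga [19] builds generalized derivatives from uniform approximations of a vector function. To our knowledge, none of these results provides a multiplier which is fixed in advance and tolerates arbitrary errors of a prescribed size in its own scalarized function. For one objective this is a consequence of Ekeland's principle [10]. With several objectives that argument is unavailable, since a Pareto point of a nonconvex problem need not optimize any linear scalarization.

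Theorem 1 provides such a multiplier when $X$ or $Y$ is finite-dimensional. Its conclusion is approximate stationarity in a ball around $\bar x$, and it needs no Cl-property. It implies Gadhi's theorem without the compactness assumption on the ball of $X^*$ (Corollary 1). It also rejects points which satisfy both (1) and the coderivative Fermat rule (Example 3.1). Theorem 2 shows that the admissible error is the best possible when $\dim Y\le\dim X$: passing from one objective to $m$ objectives divides it by exactly $m$.

Our method is to compose pseudo-gradient flows, in the sense of Chang [5], which belong to different approximations, and then to apply Brouwer's theorem. The fixed point step is the one behind Ky Fan's inequality and the minimax theorems for continuous decision rules; see [12] and [2, Chapter 6]. The use of covers of bounded order comes from selection theory [17], and a similar linear accumulation of errors occurs in the approximate nerve theorem [14]. For the stability of critical points of a single function, see [7, 15].

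Section 2 contains the definitions and the construction with flows. The optimality conditions and their sharpness are proved in Section 3. In Section 4 we apply them to programs with equality and inequality constraints.

## 2. PRELIMINARIES

The spaces $X$ and $Y$ are nonzero, and $\mathbb B_Y$ is the closed unit ball of $Y$. Fix $e\in\operatorname{Int}Y^+$ and put
$$(Y^+)^\circ=\{y^*\in Y^*:\langle y^*,y\rangle\le0\ \text{ for all }y\in Y^+\},\qquad \Lambda=\{y^*\in(Y^+)^\circ:\langle y^*,e\rangle=-1\}.$$
Since $e$ is an interior point, $\Lambda$ is convex and $w^*$-compact, and every nonzero element of $(Y^+)^\circ$ has a positive multiple in $\Lambda$. We write $\kappa=\sup_{y^*\in\Lambda}\|y^*\|$.

Let $\bar y\in F(\bar x)$, and let $B$ be the open ball with centre $\bar x$ and radius $r>0$. For $\alpha\ge0$, we call $(\bar x,\bar y)$ **$\alpha$-minimal on $B$** if
$$F(x)\cap(\bar y-\alpha e-\operatorname{Int}Y^+)=\emptyset\quad\text{for all }x\in B.$$
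Thus a weak local Pareto minimal point is a point which is $0$-minimal on some ball. We set
$$c(y^*,x)=C_F(y^*,x)-\langle y^*,\bar y\rangle .$$
This function is convex and $w^*$-lower semicontinuous in $y^*$, and $c(y^*,\bar x)\ge0$.

For a locally Lipschitz function $\psi$, we denote Clarke's directional derivative and subdifferential by $\psi^\circ(x;v)$ and $\partial\psi(x)$. We recall from [6, Chapter 2] that $\partial\psi(x)$ is a nonempty convex $w^*$-compact set with support function $\psi^\circ(x;\cdot)$, that $\psi^\circ$ is upper semicontinuous, and that $\partial(-\psi)=-\partial\psi$. For $u:B\to\mathbb R$, let $\operatorname{osc}u=\sup_Bu-\inf_Bu$.

**Definition 2.1.** Let $\varepsilon>0$ and $\delta\ge0$. A function $h:B\to\mathbb R$ is **$(\varepsilon,\delta)$-critical on $B$** if, for every locally Lipschitz $\psi:B\to\mathbb R$ with $\operatorname{osc}(\psi-h)\le\delta$, there are $x\in B$ and $x^*\in\partial\psi(x)$ with $\|x^*\|<\varepsilon$.

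The definition covers every locally Lipschitz $\psi$ with $|\psi-h|\le\delta/2$, including $h$ itself when $h$ is locally Lipschitz. It is unchanged when $h$ is replaced by $-h$.

We shall use the following assumptions.

**i.** The values of $F$ on $B$ are nonempty and convex, and $F$ is continuous on $B$ for the Hausdorff distance.

**ii.** There is $M\ge0$ such that $F(x)\subset F(x')+M\mathbb B_Y$ for all $x,x'\in B$.

Both hold if $F$ is Lipschitz on $B$ with nonempty convex values, which may be unbounded. They imply that, for $y^*\in\Lambda$, the function $c(y^*,\cdot)$ is either identically $+\infty$ on $B$, or finite and continuous with oscillation at most $\kappa M$.

The first proposition is the usual pseudo-gradient construction (cf. [5]). We include the proof because the constants matter.

**Proposition 2.1.** *Let $\psi:B\to\mathbb R$ be locally Lipschitz, with $\|x^*\|\ge\varepsilon$ for all $x\in B$ and $x^*\in\partial\psi(x)$. Let $0<\varepsilon'<\varepsilon$. There is a continuous mapping $(t,x)\mapsto\sigma(t,x)\in B$, defined for $t\ge0$ and $t+\|x-\bar x\|<r$, such that*
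$$\|\sigma(t,x)-x\|\le t,\qquad \psi(\sigma(t,x))\ge\psi(x)+\varepsilon't .$$

*Proof.* Let $x\in B$. Separating the $w^*$-compact convex sets $\partial\psi(x)$ and $\varepsilon'\mathbb B_{X^*}$, we get a unit vector $v\in X$ with $\psi^\circ(x;-v)<-\varepsilon'$. This inequality persists near $x$. By a locally finite, locally Lipschitz partition of unity and the convexity of $\psi^\circ(x;\cdot)$, there is a locally Lipschitz field $V:B\to X$ with
$$\|V(x)\|\le1,\qquad\psi^\circ(x;-V(x))<-\varepsilon'\quad(x\in B).$$

Let $\sigma$ be its flow. Since the speed is at most one and $X$ is complete, $u(t)=\sigma(t,x)$ exists for $0\le t<r-\|x-\bar x\|$ and satisfies the first inequality. The function $\psi\circ u$ is locally Lipschitz, and for almost every $t$,
$$(\psi\circ u)'(t)=\lim_{\tau\downarrow0}\frac{\psi(u(t))-\psi\big(u(t)-\tau V(u(t))\big)}{\tau}\ge-\psi^\circ\big(u(t);-V(u(t))\big)>\varepsilon'.$$
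Integration gives the second inequality. $\square$

A compact metric space has covering dimension at most $k-1$ if every open cover has a finite open refinement in which each point belongs to at most $k$ sets. This is the case for compact subsets of $\mathbb R^{k-1}$ and of the sphere $S^{k-1}$; see [11].

**Proposition 2.2.** *Let $T$ be a nonempty compact metric space of covering dimension at most $k-1$. Let $\varepsilon,\eta>0$, $\delta\ge0$ and $0<\rho<r$. Suppose that functions $h_s:B\to\mathbb R$ satisfy, for every $s\in T$:*

*(a) $h_s(\bar x)\ge0$;*

*(b) $s$ has an open neighborhood $U_s$ such that $|h_{s'}-h_s|\le\eta$ on $B$ for all $s'\in U_s$;*

*(c) either $h_s(\bar x)\ge\varepsilon r$, or $h_s$ is not $(\varepsilon,\delta)$-critical on $B$.*

*Then there is a continuous mapping $\gamma:T\to\bar x+\rho\mathbb B_X$ such that*
$$h_s(\gamma(s))\ge\varepsilon\rho-k\delta-(2k+1)\eta\quad\text{for all }s\in T. \tag{2}$$

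*Proof.* Choose $\varepsilon'\in(0,\varepsilon)$ with $\varepsilon'\rho\ge\varepsilon\rho-\eta$. By the dimension assumption, there are points $s_1,\dots,s_N$ and a continuous partition of unity $\lambda_1,\dots,\lambda_N$ on $T$ such that $\lambda_j=0$ outside $U_{s_j}$ and at most $k$ of the $\lambda_j$ are positive at any point.

Call the index $j$ *idle* if $h_{s_j}(\bar x)\ge\varepsilon r$, and in that case put $\sigma_j(t,x)=x$. If $j$ is not idle, (c) gives a locally Lipschitz $\psi_j$ with $\operatorname{osc}(\psi_j-h_{s_j})\le\delta$, all of whose subgradients have norm at least $\varepsilon$. Let $\sigma_j$ then be the mapping given by Proposition 2.1 for $\psi_j$. Define
$$x_0(s)=\bar x,\qquad x_j(s)=\sigma_j\big(\rho\lambda_j(s),x_{j-1}(s)\big),\qquad\gamma(s)=x_N(s).$$
By induction, $\|x_j(s)-\bar x\|\le\rho\sum_{i\le j}\lambda_i(s)\le\rho$. Hence every step is defined, and $\gamma$ is continuous.

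Fix $s$. If $j$ is idle or $\lambda_j(s)=0$, then $x_j(s)=x_{j-1}(s)$. There remain at most $k$ indices. For each of them, (b) gives $\operatorname{osc}(\psi_j-h_s)\le\delta+2\eta$, so that
$$h_s(x_j(s))-h_s(x_{j-1}(s))\ge\varepsilon'\rho\lambda_j(s)-\delta-2\eta. \tag{3}$$

- If no index with $\lambda_j(s)>0$ is idle, we sum (3) and use (a). This gives $h_s(\gamma(s))\ge\varepsilon'\rho-k(\delta+2\eta)$.
- If some index with $\lambda_j(s)>0$ is idle, then $h_s(\bar x)\ge\varepsilon r-\eta$ by (b). Summing (3) gives $h_s(\gamma(s))\ge\varepsilon r-\eta-k(\delta+2\eta)$.

In both cases (2) holds. $\square$

The next proposition collects what we need from minimality.

**Proposition 2.3.** *Assume i and ii. Let $(\bar x,\bar y)$ be $\alpha$-minimal on $B$, let $\eta>0$, and put*
$$A=\{y^*\in\Lambda:c(y^*,\bar x)\le\alpha+\kappa M\}.$$
*The set $A$ is nonempty, convex and $w^*$-compact, and the following statements hold.*

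*(a) For every nonempty compact $K\subset B$ there is a continuous mapping $q$ from $K$ into the convex hull of a finite subset of $A$ such that $c(q(x),x)<\alpha+\eta$ on $K$.*

*(b) For every nonempty finite-dimensional compact convex $A_0\subset A$ there is an affine mapping $\pi:A_0\to A_0$ such that*
$$c(\pi y^*,x)\le c(y^*,x)+\eta\qquad(y^*\in A_0,\ x\in B),$$
*and such that $y^*\mapsto c(\pi y^*,x)$ is Lipschitz on $A_0$ with a constant independent of $x\in B$.*

*Proof.* Let $x\in B$. Separation of $F(x)$ from the open convex set $\bar y-\alpha e-\operatorname{Int}Y^+$ gives $y^*\ne0$ with
$$C_F(y^*,x)\le\langle y^*,\bar y-\alpha e-y\rangle\quad\text{for all }y\in Y^+.$$
It follows that $y^*\in(Y^+)^\circ$. After normalization, $y^*\in\Lambda$ and $c(y^*,x)\le\alpha$, and then $y^*\in A$ by ii. Thus $A\ne\emptyset$. It is convex and $w^*$-compact because $c(\cdot,\bar x)$ is convex and $w^*$-lower semicontinuous.

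(a) We have just seen that the open sets $\{x\in B:c(y^*,x)<\alpha+\eta\}$, $y^*\in A$, cover $K$. Take a finite subcover, corresponding to $y_1^*,\dots,y_N^*$, and a subordinate partition of unity $(\mu_i)$ on $K$. By convexity of $c(\cdot,x)$, the mapping $q(x)=\sum_i\mu_i(x)y_i^*$ has the required property.

(b) On $A\times B$ we have $|c|\le C:=\alpha+2\kappa M$. Take $y_0^*$ in the relative interior of $A_0$ and $t\in(0,1)$ with $2Ct\le\eta$, and put $\pi y^*=(1-t)y^*+ty_0^*$. The stated inequality follows from convexity.

For some $a>0$, the set $A_0$ contains the ball of radius $a$ about $y_0^*$ in its affine hull. It therefore contains the relative ball of radius $ta$ about every point of $\pi(A_0)$. Consequently, a convex function on $A_0$ whose absolute value is at most $C$ is Lipschitz on $\pi(A_0)$ with constant $2C/(ta)$. $\square$

## 3. OPTIMALITY CONDITIONS

We begin with the unconstrained problem
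$$(P_1):\quad\min F(x)\quad\text{subject to}\quad x\in X.$$

**Theorem 1.** *Assume i and ii, and suppose that*
$$k=\min\{\dim Y,\ \dim X+1\}<\infty.$$
*Let $(\bar x,\bar y)$ be $\alpha$-minimal on $B$, and let $\varepsilon>0$ and $\delta\ge0$ satisfy*
$$\alpha+k\delta<\varepsilon r. \tag{4}$$
*Then there exists $y^*\in\Lambda$ such that*
$$\begin{cases}C_F(y^*,\cdot)\ \text{is }(\varepsilon,\delta)\text{-critical on }B,\\ 0\le C_F(y^*,\bar x)-\langle y^*,\bar y\rangle<\varepsilon r.\end{cases} \tag{5}$$

*Proof.* Suppose that no $y^*\in\Lambda$ satisfies (5). Then each function $c(y^*,\cdot)$ with $y^*\in A$ satisfies conditions (a) and (c) of Proposition 2.2. By (4), we can choose $\rho\in(0,r)$ and $\eta>0$ so that
$$\varepsilon\rho-k\delta-(2k+1)\eta\ge\alpha+2\eta. \tag{6}$$

*Case 1: $k=\dim Y$.* The set $T=A$ is compact and convex, and it lies in an affine space of dimension $k-1$. Take $\pi$ from Proposition 2.3(b) with $A_0=A$, and put $h_s=c(\pi s,\cdot)$. The Lipschitz property in that proposition gives condition (b) of Proposition 2.2. By (2) and (6), there is a continuous $\gamma:T\to B$ with
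$$h_s(\gamma(s))\ge\alpha+2\eta\quad\text{for all }s\in T. \tag{7}$$
Now take $q$ from Proposition 2.3(a) with $K=\gamma(T)$. By Brouwer's theorem, $q\circ\gamma:T\to T$ has a fixed point $s$. At this point
$$h_s(\gamma(s))\le c(s,\gamma(s))+\eta=c\big(q(\gamma(s)),\gamma(s)\big)+\eta<\alpha+2\eta,$$
which contradicts (7).

*Case 2: $k=\dim X+1$.* The set $T=\bar x+\rho\mathbb B_X$ is compact and convex, of dimension $k-1$. Proposition 2.3(a) with $K=T$ gives a polytope $A_0\subset A$ and a mapping $q:T\to A_0$. Take $\pi$ for this $A_0$, and put $h_s=c(\pi q(s),\cdot)$. Since $q$ is continuous, Proposition 2.2 applies again. It gives a continuous $\gamma:T\to T$ satisfying (7). At a fixed point $s$ of $\gamma$,
$$h_s(\gamma(s))=c(\pi q(s),s)\le c(q(s),s)+\eta<\alpha+2\eta,$$
which contradicts (7). $\square$

The case $\alpha=\delta=0$ already yields Theorem 1 of [13].

**Corollary 1.** *Let $F$ be Lipschitz near $\bar x$ with nonempty convex values, and let $(\bar x,\bar y)$ be a weak local Pareto minimal point of $(P_1)$. Suppose either that $\dim Y<\infty$, or that $\dim X<\infty$ and $\mathbb B_{Y^*}$ is $w^*$-sequentially compact. Assume the following consequence of the Cl-property: if*
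$$x_n\to\bar x,\quad y_n^*\xrightarrow{w^*}y^*\ \text{in }\Lambda,\quad x_n^*\in\partial C_F(y_n^*,\cdot)(x_n),\quad\|x_n^*\|\to0,$$
*then $0\in\partial C_F(y^*,\cdot)(\bar x)$. Then (1) holds for some $y^*\in\Lambda$.*

*Proof.* For large $n$, apply Theorem 1 with $\alpha=\delta=0$ and $\varepsilon=r=1/n$. We obtain $y_n^*\in\Lambda$ with $c(y_n^*,\bar x)\to0$. Taking $\psi=C_F(y_n^*,\cdot)$ in Definition 2.1, we also obtain $x_n\to\bar x$ and $x_n^*\in\partial C_F(y_n^*,\cdot)(x_n)$ with $\|x_n^*\|\to0$. A subsequence of $(y_n^*)$ converges weak$^*$ to some $y^*\in\Lambda$. Lower semicontinuity gives $c(y^*,\bar x)=0$, and the closedness assumption gives the inclusion in (1). $\square$

With a positive tolerance we obtain a whole ball of multipliers, although no continuity of $\partial C_F(y^*,\cdot)$ with respect to $y^*$ is assumed.

**Corollary 2.** *In the setting of Theorem 1, suppose that $F(B)\subset\bar y+R\mathbb B_Y$ and that $\alpha+k(\delta+2R\tau)<\varepsilon r$, where $\tau>0$. Then there is $y^*\in\Lambda$ such that $C_F(w^*,\cdot)$ is $(\varepsilon,\delta)$-critical on $B$ whenever $\|w^*-y^*\|\le\tau$. In particular, every $\tau$-net of $\Lambda$ contains such a functional $w^*$.*

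*Proof.* Apply Theorem 1 with $\delta+2R\tau$ in place of $\delta$, and note that $|c(w^*,\cdot)-c(y^*,\cdot)|\le R\tau$ on $B$. $\square$

We now show that the dependence on the dimension in (4) is necessary. This is so for every choice of the norms and of the cone $Y^+$, and already for single-valued mappings.

**Theorem 2.** *Let $l$ be a positive integer with $l\le\min\{\dim X,\dim Y\}$. Let $\varepsilon,r>0$ and $\alpha,\delta\ge0$ satisfy $\alpha+l\delta>\varepsilon r$, and take $\bar x=0$. Then there is a Lipschitz mapping $f:X\to Y$ with $f(0)=0$ such that $(0,0)$ is $\alpha$-minimal on $B$, while none of the functions $\langle y^*,f(\cdot)\rangle$, $y^*\in\Lambda$, is $(\varepsilon,\delta)$-critical on $B$.*

*Proof.* Choose $\xi\in X^*$ with $\varepsilon<\|\xi\|\le(\alpha+l\delta)/r$. The set $\{v:\|v\|<1,\ \xi(v)>\varepsilon\}$ is nonempty and open, so it contains $l$ linearly independent vectors. Shortening them, we get independent vectors $v_1,\dots,v_l$ with $\|v_j\|<1$ and $\xi(v_j)=\varepsilon$. There are $t_1,\dots,t_l\in X^*$ with
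$$t_i(v_i)=\varepsilon,\qquad t_i(v_j)=0\ \ (i\ne j),\qquad t_1+\dots+t_l=\xi.$$
Indeed, choose the first $l-1$ by the Hahn–Banach theorem and define $t_l$ by the last equation.

Since $Y^+$ is closed and pointed, $\Lambda$ separates the points of $Y$. Hence it contains linearly independent functionals $p_1,\dots,p_l$. There are $b_1,\dots,b_l\in Y$ with
$$\langle p_i,b_i\rangle=-1,\qquad\langle p_j,b_i\rangle=0\ \ (i\ne j),\qquad b_1+\dots+b_l=e.$$
Again we choose the first $l-1$ and define $b_l$ by the last equation, using $\langle p_j,e\rangle=-1$. Writing $t^-=\max\{-t,0\}$, put
$$u_i(x)=l\min\{\delta,\ t_i(x)^-\},\qquad f(x)=\xi(x)e+\sum_{i=1}^lu_i(x)b_i .$$
This mapping is Lipschitz, and $f(0)=0$.

*Minimality.* Let $x\in B$, and choose $j$ for which $t_j(x)$ is smallest. Then $l\,t_j(x)^-\ge-\xi(x)$. Also $\xi(x)\ge-\alpha-l\delta$. Therefore
$$-\langle p_j,f(x)\rangle=\xi(x)+u_j(x)\ge\min\{\xi(x)+l\delta,\ 0\}\ge-\alpha.$$
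On the other hand, every $y\in-\alpha e-\operatorname{Int}Y^+$ satisfies $-\langle p_j,y\rangle<-\alpha$. Thus $(0,0)$ is $\alpha$-minimal on $B$.

*Absence of a stable multiplier.* Let $y^*\in\Lambda$ and $\lambda_i=-\langle y^*,b_i\rangle$. These numbers have sum one, so $\lambda_j\le1/l$ for some $j$. Define
$$\psi=\xi+\sum_{i\ne j}\lambda_iu_i+\min\{\lambda_j,0\}\,u_j .$$
The difference $-\langle y^*,f\rangle-\psi=\max\{\lambda_j,0\}\,u_j$ takes its values in $[0,\delta]$.

In the direction $v_j$, the functions $u_i$ with $i\ne j$ are constant and $u_j$ is nonincreasing. Hence $\psi(x+sv_j)\ge\psi(x)+\varepsilon s$ for all $x\in X$ and $s\ge0$. It follows that $\psi^\circ(x;-v_j)\le-\varepsilon$, so every $x^*\in\partial\psi(x)$ satisfies $\|x^*\|\ge\langle x^*,v_j\rangle\ge\varepsilon$. Thus $-\langle y^*,f\rangle$ is not $(\varepsilon,\delta)$-critical on $B$, and neither is $\langle y^*,f\rangle$. $\square$

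*Remark 3.1.* Consider the smallest factor which can replace $k$ in (4) for all admissible data on given spaces $X$ and $Y$. Theorems 1 and 2 give the following.

1. If $\dim Y$ is finite and $\dim Y\le\dim X$, this factor equals $\dim Y$.
2. If $n=\dim X<\dim Y$ and $n$ is finite, it lies between $n$ and $n+1$. We do not determine it in this case.
3. If both spaces are infinite-dimensional, no finite factor exists.

In the last case, stable multipliers still exist when the image of $F$ is well approximated by finite-dimensional subspaces. The relevant quantities are the Kolmogorov widths
$$d_m=\inf_{\dim L\le m}\ \sup_{y\in F(B)}d(y-\bar y,L),$$
where $L$ runs over linear subspaces of $Y$.

**Theorem 3.** *Let $X$ and $Y$ be arbitrary Banach spaces. Assume i, and suppose that $F(B)$ is bounded and $\liminf_{m\to\infty}m\,d_m=0$. If $(\bar x,\bar y)$ is $\alpha$-minimal on $B$ and $\alpha<\varepsilon r$, then (5) holds for some $\delta>0$ and some $y^*\in\Lambda$.*

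*Proof.* Let $F(B)\subset\bar y+R\mathbb B_Y$; in particular ii holds. Choose $\rho<r$ with $\alpha<\varepsilon\rho$. By the assumption on the widths, there are $m\ge1$, $\theta>d_m$ and $\delta>0$ such that (6) holds with $k=m+1$ and $\eta=3\kappa\theta$.

Take a subspace $L$ of dimension at most $m$ with $d(y-\bar y,L)<\theta$ for all $y\in F(B)$. Approximating $y-\bar y$ by a point of $L$, we see that
$$|c(p,x)-c(p',x)|\le2\kappa\theta+(R+\theta)\,\|(p-p')|_L\|\qquad(p,p'\in\Lambda,\ x\in B). \tag{8}$$
The set $T=\{p|_L:p\in\Lambda\}$ is compact and convex in $L^*$. For each $s\in T$ choose $p_s\in\Lambda$ with $p_s|_L=s$, and put $h_s=c(p_s,\cdot)$. By (8), condition (b) of Proposition 2.2 holds.

If (5) fails for every $y^*\in\Lambda$, that proposition gives a continuous $\gamma:T\to B$ satisfying (7). Take $q$ from Proposition 2.3(a) with $K=\gamma(T)$. By Brouwer's theorem, $s=q(\gamma(s))|_L$ for some $s\in T$. Then (8) gives
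$$h_s(\gamma(s))\le c\big(q(\gamma(s)),\gamma(s)\big)+\eta<\alpha+2\eta,$$
which contradicts (7). $\square$

For instance, the condition on the widths holds if $Y=C[0,1]$ and $F(B)$ is bounded in $C^2[0,1]$, since piecewise linear interpolation gives $d_m=O(m^{-2})$.

We turn to the constrained problem $(P)$. A point $x$ is feasible if $G(x)\cap-Z^+\neq\emptyset$. A pair $(\bar x,\bar y)$, with $\bar x$ feasible and $\bar y\in F(\bar x)$, is weak Pareto minimal for $(P)$ on $B$ if $F(x)\cap(\bar y-\operatorname{Int}Y^+)=\emptyset$ for every feasible $x\in B$. The cone $Z^+$ may have empty interior.

**Theorem 4.** *Let $k=\dim Y+\dim Z<\infty$. Suppose that $F$ and $G$ are Hausdorff continuous on $B$ with nonempty compact convex values, and that $F(B)$ and $G(B)$ are bounded. Let $(\bar x,\bar y)$ be weak Pareto minimal for $(P)$ on $B$, and let $0\le k\delta<\varepsilon r$. Then there are $y^*\in(Y^+)^\circ$ and $z^*\in(Z^+)^\circ$ with $\|y^*\|+\|z^*\|=1$ such that*
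$$\begin{cases}C_F(y^*,\cdot)+C_G(z^*,\cdot)\ \text{is }(\varepsilon,\delta)\text{-critical on }B,\\ 0\le C_F(y^*,\bar x)+C_G(z^*,\bar x)-\langle y^*,\bar y\rangle<\varepsilon r.\end{cases}$$

*Proof.* Write $s=(y^*,z^*)$ and $\|s\|=\|y^*\|+\|z^*\|$. Put
$$W=(Y^+)^\circ\times(Z^+)^\circ,\qquad D=\{s\in W:\|s\|\le1\},\qquad T=\{s\in W:\|s\|=1\},$$
and let $h_s=c(y^*,\cdot)+C_G(z^*,\cdot)$. The compact set $T$ has covering dimension at most $k-1$. Feasibility of $\bar x$ gives $h_s(\bar x)\ge0$ on $T$. Since the images are bounded, $h_s(x)$ is Lipschitz in $s$, uniformly in $x\in B$.

Suppose that the conclusion fails. Proposition 2.2, with $\rho$ close to $r$ and $\eta$ small, gives $\beta>0$ and a continuous $\gamma:T\to B$ with $h_s(\gamma(s))\ge\beta$ on $T$. Extend $\gamma$ continuously to $D$ by
$$\gamma(ts)=\bar x+t(\gamma(s)-\bar x)\qquad(s\in T,\ 0\le t\le1).$$

Let $\tau=\beta/\|e\|$. By minimality, for each $x\in B$ the compact convex set $(F(x)-\bar y+\tau e)\times G(x)$ is disjoint from the closed convex cone $-(Y^+\times Z^+)$. Its support function is
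$$H(s,x)=h_s(x)+\tau\langle y^*,e\rangle .$$
Strict separation therefore gives $s\in T$ with $H(s,x)<0$.

A partition of unity, as in Proposition 2.3(a), now gives a continuous $\tilde q:\gamma(D)\to W$ with $H(\tilde q(x),x)<0$. In particular $\tilde q$ does not vanish. By homogeneity, $q=\tilde q/\|\tilde q\|$ satisfies the same inequality. Brouwer's theorem on $D$ gives a point $s=q(\gamma(s))\in T$. Hence $h_s(\gamma(s))<\tau\|e\|=\beta$, a contradiction. $\square$

The following example shows that (5) is not a consequence of the pointwise first-order conditions.

**Example 3.1.** Let $X=Y=\mathbb R^2$ with the Euclidean norm, $Y^+=\mathbb R^2_+$, $e=(1,1)$, and $F(x)=\{f(x)\}$, where
$$f(x_1,x_2)=(x_1+x_2^3,\ -x_1+x_2^3).$$
For $y^*=-(\frac12,\frac12)$ we have $f'(0)^*y^*=0$. Thus $(\bar x,\bar y)=(0,0)$ satisfies (1) and the coderivative Fermat rule. The Hessian of $\langle y^*,f\rangle$ at the origin vanishes as well.

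Now let $y^*\in\Lambda$ be arbitrary. Then $C_F(y^*,x)=ax_1-x_2^3$ for some $a\in[-1,1]$. Put
$$\psi(x)=C_F(y^*,x)-\varepsilon\max\{-\sqrt\varepsilon,\ \min\{x_2,\sqrt\varepsilon\}\}.$$
The second coordinate of every subgradient of $\psi$ is at most $-\varepsilon$, and the error has oscillation at most $\delta=2\varepsilon^{3/2}$. For any $r>0$, we have $2\delta<\varepsilon r$ as soon as $\varepsilon<r^2/16$. So Theorem 1 shows that the origin is not weak Pareto minimal on any ball.

## 4. APPLICATION

Consider the multiobjective program
$$(P^*):\quad\min\,(f_1(x),\dots,f_p(x))\quad\text{subject to}\quad\begin{cases}g_i(x)\le0,&i=1,\dots,m,\\ h_j(x)=0,&j=1,\dots,l,\end{cases}$$
on an arbitrary Banach space $X$, with the componentwise order on $\mathbb R^p$.

**Theorem 5.** *Suppose that all the data are continuous and bounded on $B$, and that $\bar x$ is a weak Pareto solution of $(P^*)$ on $B$. Let $0\le(p+m+l)\delta<\varepsilon r$. Then there are $\lambda\in\mathbb R^p_+$, $\mu\in\mathbb R^m_+$ and $\nu\in\mathbb R^l$ with*
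$$\|\lambda\|_1+\|\mu\|_1+\|\nu\|_1=1,\qquad\sum_{i=1}^m\mu_i|g_i(\bar x)|<\varepsilon r,$$
*such that the Lagrangian $\langle\lambda,f\rangle+\langle\mu,g\rangle+\langle\nu,h\rangle$ is $(\varepsilon,\delta)$-critical on $B$.*

*Proof.* Give $Y=\mathbb R^p$ and $Z=\mathbb R^m\times\mathbb R^l$ the maximum norms. Apply Theorem 4 with
$$F(x)=\{f(x)\},\qquad G(x)=\{(g(x),h(x))\},\qquad Y^+=\mathbb R_+^p,\qquad Z^+=\mathbb R^m_+\times\{0\},$$
and put $\lambda=-y^*$ and $(\mu,\nu)=-z^*$. The sum of the two support functions is the negative of the Lagrangian. Since $g(\bar x)\le0$ and $h(\bar x)=0$, the second conclusion of Theorem 4 is the stated inequality. $\square$

*Remark 4.1.* For locally Lipschitz data, take $\delta=0$ and $\varepsilon=r\to0$. Along a subsequence the multipliers converge, and the Lagrangians converge in the Lipschitz norm near $\bar x$. The closedness of Clarke's subdifferential then gives the classical Fritz John conditions
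$$0\in\partial\big(\langle\lambda,f\rangle+\langle\mu,g\rangle+\langle\nu,h\rangle\big)(\bar x),\qquad\mu_ig_i(\bar x)=0\quad(i=1,\dots,m).$$
When there are no constraints and $\dim X\ge p$, Theorem 2 shows that the factor $p$ in Theorem 5 cannot be decreased.
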